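# Universal On-line Learning Without a Q-Table

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known efficient methods for learning to control a finite Markov decision process keep either a model of the process or a table with an entry for every state and action. The purpose of this paper is to show that neither is needed and to find out how much memory is. We consider arbitrary discounted processes with $S$ states, $A\ge2$ actions, costs in $[0,1]$ and horizon $H=1/(1-\gamma)$, operated along a single trajectory. Four numbers per state suffice for expected regret $\tilde O(H^2\sqrt{SAT})$ in $T$ steps. For large $T$ this is within $\sqrt H$ and logarithmic factors of the best possible with unlimited memory. A memory $1+\delta$ times the size of a policy, plus a polylogarithmic term, suffices to reach any given average regret in quasi-polynomial time, and in polynomial time if the process has known layers. Finally, if the learner may randomize and read a clock for free, the least number of memory states with which it can be asymptotically optimal on average in every process is exactly $A^S+1$.

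## 1 Introduction

A system that learns to act stores two kinds of information. One is its *policy*, which says what to do in each state. The other is its *evidence*, the statistics from which it decides whether the policy should change. A policy takes $S\log_2A$ bits. The evidence usually takes far more: about $S^2A$ numbers for a model of the process, and $SA$ numbers for Watkins' Q-learning [16].

Cybenko, Gray and Moizumi [5] asked how a system can learn and perform well at the same time. They alternated frames of random actions with ever longer periods of greedy control, and showed under a recurrence assumption that the observed costs become optimal on average. They left open the speed of this convergence, and named the reliance on a table of all states and actions as a weakness of the method. Speed has since been studied thoroughly, but the table has remained.

We ask how much of the evidence can be discarded, and give answers at three scales.

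- **Four numbers per state** – A simple learner has regret of the optimal order in $S$, $A$ and $T$, up to logarithms, in every finite discounted process with bounded costs. Its memory is smaller than a Q-table by a factor of order $A$ and is optimal up to a logarithmic factor. Its regret bound exceeds the optimal one by $\sqrt H$.

- **Little more than a policy** – Values need be kept for only a small fraction of the states, because frames of random actions can bridge the gaps between them. With $(1+\delta)S\log_2A$ bits and a polylogarithmic workspace, learning takes quasi-polynomial time for fixed $\delta$. It takes polynomial time for processes with known layers, such as repeated fixed-time problems. At high accuracy, nearly $S\log_2A$ bits are necessary.

- **A policy and one spare memory state** – With randomization, a free clock and no demand on speed, $A^S+1$ memory states are necessary and sufficient.

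| Learner | Memory | Guarantee |
|---|---|---|
| Model-based [6] | $O(S^2A)$ numbers | Regret $\tilde O(H^{3/2}\sqrt{SAT})$ for large $T$ |
| Q-learning [7] | $O(SA)$ numbers | Regret $\tilde O(H^{3/2}\sqrt{SAT})$ for large $T$ |
| Theorem 1 | $4S$ numbers | Regret $\tilde O(H^2\sqrt{SAT})$ for all $T$ |
| Theorem 2 | $(1+\delta)S\log_2A+\text{polylog}$ bits | Quasi-polynomial time; polynomial with known layers |
| Theorem 3 | $A^S+1$ states and a clock | Asymptotically optimal on average |

Table 1: Memory vs. Performance ($\tilde O$ omits logarithmic factors)

Section 2 sets out the model and Section 3 reviews earlier work. Sections 4, 5 and 6 prove the three theorems. Section 7 discusses what remains open.

## 2 Markov Decision Processes and Learners

A process has $S$ states and actions $1,\dots,A$, with $A\ge2$. Taking action $a_t$ in state $x_t$ produces a cost $k_t\in[0,1]$ and a next state $x_{t+1}$. Their joint law is unknown and depends only on $(x_t,a_t)$. We make no recurrence assumption, and the process is never reset.

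Fix a discount factor $0<\gamma<1$ and let $H=1/(1-\gamma)$. The optimal values lie in $[0,H]$ and satisfy
$$Q^*(x,a)=E[k_t+\gamma V^*(x_{t+1})\mid x_t=x,\ a_t=a],\qquad V^*(x)=\min_aQ^*(x,a).$$
Let $\pi^*$ be an optimal deterministic stationary policy. The *gap* at time $t$ is $\Delta_t=Q^*(x_t,a_t)-V^*(x_t)\ge0$.

A *learner* carries a memory state $m_t$ from one step to the next. It chooses $a_t$ as a function of $t$, $m_t$, $x_t$ and a fresh random seed. It then chooses $m_{t+1}$ as a function of these together with $k_t$ and $x_{t+1}$. Its rules may depend on $S$, $A$ and $\gamma$. A learner with $N$ memory states uses $\log_2N$ bits. The clock $t$ is not charged to the memory. This convention matters only in Theorem 3, since the bounds in Theorems 1 and 2 have room for the necessary counters.

As in [5], performance is measured by the observed cost-to-go $v_t=\sum_{j\ge0}\gamma^jk_{t+j}$. The *regret* is
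$$R_T=\sum_{t<T}\big(v_t-V^*(x_t)\big).$$
We call a learner *asymptotically optimal on average* if, from every initial state and with probability 1,
$$\frac1T\sum_{t<T:\ x_t=x}\big(v_t-V^*(x)\big)\to0\quad\text{for every state }x.$$
At each state visited with positive frequency, the mean observed cost-to-go then converges to $V^*(x)$. This is the property studied in [5].

**Lemma** – For every learner, each term of $R_T$ has nonnegative expectation, and
$$\sum_{t<T}E\Delta_t\ \le\ ER_T\ \le\ H\sum_{t<T}E\Delta_t+H^2.\tag{1}$$
If $\frac1T\sum_{t<T}\Delta_t\to0$ with probability 1 from every initial state, the learner is asymptotically optimal on average.

**Proof** – Put $d_t^*=k_t+\gamma V^*(x_{t+1})-V^*(x_t)$. Its conditional mean given the past and $a_t$ is $\Delta_t$. For $t<T$,
$$v_t-V^*(x_t)=\sum_{s\ge t}\gamma^{s-t}d_s^*=\sum_{s=t}^{T-1}\gamma^{s-t}d_s^*+\gamma^{T-t}\big(v_T-V^*(x_T)\big).$$
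The first form gives nonnegativity and the lower bound in (1). The second gives the upper bound.

Summing the second form over the visits to $x$ gives $\sum_{s<T}w_sd_s^*+O(H^2)$, where $w_s\in[0,H]$ is known at time $s$. The last claim follows from the strong law for the bounded martingale differences $w_s(d_s^*-\Delta_s)$. ∎

## 3 Q-Learning and Its Memory

Strehl et al. [14] proved that a form of Q-learning learns in polynomial time, using optimistic values that move in one direction only. Jin et al. [8] obtained regret of order $\sqrt T$ for fixed-time problems, and Liu and Su [13] did so for discounted ones. He, Zhou and Gu [6] showed that for large $T$ the minimax order of $ER_T$ is $H^{3/2}\sqrt{SAT}$, up to logarithms. Ji and Li [7] attained that order with $O(SA)$ numbers.

All of these methods store something for each state-action pair. So does V-learning [9], which keeps a distribution over the actions at each state. We know of no earlier polynomial guarantee for general processes, operated on-line, with memory of smaller order than the table.

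More is known when there is only one state. Liau, Price, Song and Yang [12] obtained nearly optimal bandit regret with a constant number of words. Assadi and Wang [1] found a best arm in small space by giving the incumbent a running budget. Cover [4] showed that a clock and a fixed finite memory suffice for the two-armed bandit. Koplowitz [11] showed that testing $m$ hypotheses with a clock takes $m+1$ memory states. Theorem 3 is a counterpart of that result for control, and uses the same device of waiting for a rare run.

With many states, the worth of an action depends on other values that are still being learned, and a state must be reached before anything can be learned about it. To deal with this we borrow monotone optimism from [14], the idea of bounding total variance along a trajectory from [2], and the performance difference identity from [10]. Storing information on only a few layers, or a few random vertices, comes from graph searching [3, 15]. The frames come from [5].

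## 4 On-line Learning with Four Numbers per State

At each state $x$ the learner keeps an optimistic value $U(x)$, a current action $a(x)$, an account $C(x)$ and a counter $j(x)$. It retains the current action until that action's costs have overrun $U(x)$ by a fixed budget, and then tries the next one. When every action has failed, it raises $U(x)$ and starts over. The faster they failed, the larger the raise.

Suppose first that $T$ is given. Set
$$\ell=1+\ln T,\qquad\lambda=\min\Big\{\frac1{8H},\ \ell^2\sqrt{\frac{SA}T}\Big\},\qquad B=\frac{2\ell}\lambda .$$
Let $\tau(j)$ be the largest number of the form $2^i$, $i\in\mathbf Z$, not exceeding $\min\{H,AB/j\}$. Initially $U=C=j=0$ and $a=1$ at every state. In state $x$ the learner does the following.

1. Take action $a(x)$, and observe the cost $k$ and the next state $x'$.
2. Add 1 to $j(x)$. Put $\tau=\tau(j(x))$, $d=k+\gamma U(x')-U(x)$ and $y=d-\tau$.
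3. Add $y-\lambda y^2$ to $C(x)$, rounding the result down to a multiple of $1/T$.
4. If $C(x)\ge B$, set $C(x)=0$ and move $a(x)$ to the next action. If the action just dropped was $A$, return to action 1, set $j(x)=0$, and replace $U(x)$ by $\min\{H,U(x)+\tau\}$.

When $T$ is not given, the learner runs this procedure afresh for $T=1,2,4,\dots$

**Theorem 1** – In every process, from every initial state and for every $T\ge2$, this learner has
$$ER_T=O\big(H^2\sqrt{SAT}\,\log^2T\big),$$
with an absolute constant. During the first $T$ steps it uses $O(S\log(AHT))$ bits.

**Proof** – The terms of $R_T$ have nonnegative means, and (1) holds whatever is done after time $T$. It is therefore enough to treat a given $T$ and sum over the doubling periods.

Each $U(x)$ is either $H$ or a multiple of $\tau(T)\ge H/(2T)$. Each account is a multiple of $1/T$ of size $O(HT)$. This gives the memory bound.

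Write $U_t$ for the table before step $t$, and $d_t,\tau_t,y_t$ for the quantities computed in that step. Then $|d_t|\le H$ and $-2H\le y_t\le H$. A *run* consists of the successive visits to a state during which one action is retained. A *pass* consists of the visits to a state between resets of its counter. A finished pass contains one run for each action, and $U(x)$ is constant during a pass at $x$.

*Step 1. The Values Stay Optimistic* – Call step $t$ *fair* if $U_t\le V^*$ everywhere and
$$Q^*(x_t,a_t)\le U_t(x_t)+\tau_t.$$
Fairness is determined before the outcome of the step. At a fair step $y_t$ has conditional mean at most 0.

Consider a run beginning at a given time. Form the product of the factors $\exp(\lambda y_t-\lambda^2y_t^2)$ over its steps, stopping before the first unfair one. Since $e^{u-u^2}\le1+u$ for $u\ge-1/2$, this is a nonnegative supermartingale starting at 1. If the run finishes without an unfair step, the product reaches $e^{\lambda B}=e^{2\ell}$. By the maximal inequality and a union bound over starting times, the event
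$$\mathcal G=\{\text{every finished run contains an unfair step}\}$$
has probability at least $1-Te^{-2\ell}\ge1-1/T$.

Assume $\mathcal G$. Suppose that $U\le V^*$ has held so far and that a pass of $M$ visits finishes at $x$. Each action had an unfair step, and $\tau(\cdot)$ is nonincreasing. Hence $Q^*(x,a)>U(x)+\tau(M)$ for every $a$, that is,
$$V^*(x)-U(x)>\tau(M).\tag{2}$$
The raise therefore preserves $U\le V^*$. By induction, on $\mathcal G$ we have $e_t:=V^*-U_t\ge0$ at all times, and (2) holds for every finished pass.

*Step 2. The Total Overrun* – Consider any pass, finished or not. An account is below $B$ before each step and rises by at most $H$. Rounding loses at most 1 in all. Since $B\ge16H$,
$$\sum_{\rm pass}(y_t-\lambda y_t^2)\le A(B+H)+1\le\tfrac32AB.$$
Also $\lambda y_t^2\le2\lambda d_t^2+\tau_t/4$ and $\sum_{\rm pass}\tau_t\le AB\ell$. With $D=3AB\ell$ we obtain
$$\sum_{\rm pass}d_t\le2\lambda\sum_{\rm pass}d_t^2+D.\tag{3}$$

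To bound the squares, put $\bar U_t=H-U_t$ and $Y_t=1-k_t+\gamma\bar U_t(x_{t+1})\in[0,H]$. Then $d_t=\bar U_t(x_t)-Y_t$, so
$$d_t^2=Y_t^2-\bar U_t(x_t)^2+2\bar U_t(x_t)d_t\le2H+\bar U_t(x_{t+1})^2-\bar U_t(x_t)^2+2\bar U_t(x_t)d_t.$$
Each entry of $\bar U$ starts at $H$ and never increases. The differences of squares therefore sum to at most $SH^2$. In the last term, $\bar U_t(x_t)\in[0,H]$ is constant over a pass, so (3) applies. If there are $P$ passes in all,
$$\sum_td_t^2\le2HT+SH^2+2H\Big(2\lambda\sum_td_t^2+PD\Big).$$
As $4H\lambda\le1/2$, this gives $\sum_td_t^2\le4HT+2SH^2+4HPD$. Summing (3) over the passes now yields
$$\sum_td_t\le8\lambda HT+SH+2PD.\tag{4}$$

*Step 3. Counting the Passes* – Assume $\mathcal G$, and let $G=\sum_{t<T}e_t(x_t)$ and $\theta=1/(12H\ell)$. Consider a finished pass of $M$ visits to $x$, during which $V^*(x)-U(x)=e$.

Suppose $\tau(M)\le\theta e$. Then $\tau(M)<H/2$, so $\tau(M)\ge AB/(2M)$. The pass contributes $Me\ge AB/(2\theta)$ to $G$. There are at most $2\theta G/(AB)$ such passes.

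Otherwise the raise multiplies $e$ by at most $1-\theta$. Initially $e\le H$, and (2) shows that $e>H/(2T)$ during every finished pass. So each state has at most $1+\ell/\theta$ passes of this second kind. It also has at most one unfinished pass. Thus $P\le2\theta G/(AB)+2S\ell/\theta$, which gives
$$2PD\le\frac GH+\frac{288\,SAH\ell^4}\lambda.\tag{5}$$

*Step 4. The Regret* – We have $d_t^*=d_t-e_t(x_t)+\gamma e_t(x_{t+1})$. Each entry of $e_t$ falls by at most $H$ in total, so on $\mathcal G$ we have $\sum_te_t(x_{t+1})\le G+H+SH$. Hence
$$\sum_td_t^*\le\sum_td_t-\frac GH+2SH.$$
When (4) and (5) are inserted, the terms in $G$ cancel. Off $\mathcal G$ we use $\sum_td_t^*\le HT$. Therefore
$$\sum_{t<T}E\Delta_t\le8\lambda HT+\frac{288\,SAH\ell^4}\lambda+4SH.$$
By (1) and the choice of $\lambda$,
$$ER_T=O\big(H^2\ell^2\sqrt{SAT}+H^3SA\ell^4\big).$$
If the second term exceeds the first, then $HT\le H^2\ell^2\sqrt{SAT}$, and the trivial bound $R_T\le HT$ finishes the proof. ∎

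## 5 Learning in the Space of a Policy

The learner of Section 4 still stores a value for every state. We now discard most of these too.

Call a process *layered* if its states are divided into known layers $X_0,X_1,\dots$, where $X_0$ is a single state and every action leads to the next layer, or from the last layer back to $X_0$. A fixed-time problem that is solved repeatedly has this form. Let $h$ denote the binary entropy function.

**Theorem 2** – Let $0<\delta\le1$, $0<\varepsilon\le1/6$ and $n=SAH/\varepsilon$.

1. There is a learner with $(1+\delta)S\log_2A+O(\delta^{-1}\log^3n)$ bits that has $ER_T\le\varepsilon T$ in every process for all $T\ge T_0$, where $T_0=n^{O(\delta^{-1}\log n)}$.
2. For layered processes the same holds with $T_0=n^{O(1/\delta)}$.
3. If for some $T\ge2$ a learner has $ER_T\le\varepsilon T$ in every process with two given layers, then it uses at least $(S-1)\big[(1-3\varepsilon)\log_2A-h(3\varepsilon)\big]$ bits.

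**Proof** – The learner stores a policy, together with optimistic values on a sparse set $Z$ of *landmarks*. Steps 1 to 5 prove the first two parts and Step 6 proves the third. Let $\eta=c\varepsilon/H^2$ for a small absolute constant $c$. Let $L=\lceil H\ln(4H/\eta)\rceil$, so that $H\gamma^L\le\eta/4$.

*Step 1. Landmarks* – Along a path, let $\sigma\le\infty$ be the first positive time at which the state is in $Z$. Call $Z$ a *net* if, from every initial state, the probability that $\pi^*$ acts in more than $r$ distinct states before time $\sigma$ is at most $\eta/H$. We choose $Z$ and $r$ as follows, with $w=\lceil C\log n/(\delta\log A)\rceil$ for a large constant $C$.

In a layered process, take $r=w$. Group the layers by their index modulo $w$, and let $Z$ consist of $X_0$ and the group with the fewest states. Then $\sigma\le r$ always, so $Z$ is a net.

In general, take $r=\lceil w\ln(SH/\eta^2)\rceil$, and let $Z$ consist of $\lceil S/w\rceil$ independent uniform states. Any $r$ given states are all missed with probability at most $e^{-r/w}\le\eta^2/(SH)$. Apply this to the first $r$ distinct states on a path of $\pi^*$, other than its initial state. By Markov's inequality and a union bound over initial states, $Z$ is a net with probability at least $1-\eta$.

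In both cases $|Z|\le1+S/w$. Also $A^r$ is $n^{O(1/\delta)}$ in the layered case and $n^{O(\delta^{-1}\log n)}$ in general.

*Step 2. Values Between Landmarks* – The learner stores a policy $\pi$ and a value $U(z)\in[0,H]$ for each $z\in Z$. Initially $U=0$. Define
$$W(x,a)=E\Big[\sum_{t<\sigma}\gamma^tk_t+\gamma^\sigma U(x_\sigma)\Big],\qquad W(x)=W(x,\pi(x)),$$
where the path starts at $x$, takes action $a$ and then follows $\pi$. The last term is 0 if $\sigma=\infty$. These numbers lie in $[0,H]$ and are not stored.

Say that $x$ is *near* $z$ if the following has probability at least $\eta/(SH)$: the path of $\pi^*$ from $z$ reaches $x$ before time $\min\{L,\sigma\}$, having acted in at most $r$ distinct states. In particular $z$ is near itself.

Suppose that $Z$ is a net, that $U\le V^*$ on $Z$, and that $W(x,a)\ge W(x)-5\eta$ for all $a$ and all $x$ near $z$. We claim that
$$W(z)\le V^*(z)+8\eta H.\tag{6}$$
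Telescoping along the path of $\pi^*$ from $z$, and using $U\le V^*$, gives
$$W(z)-V^*(z)\le E\sum_{t<\sigma}\gamma^t\big[W(x_t)-W(x_t,\pi^*(x_t))\big].$$
Near states contribute at most $5\eta H$. The path meets some other state before time $\min\{L,\sigma\}$ with probability at most $\eta/H+S\cdot\eta/(SH)$, and this contributes at most $2\eta H$. Times $t\ge L$ contribute at most $H^2\gamma^L\le\eta H$. This proves (6).

*Step 3. A Mixed Strategy* – At each step outside an experiment, the learner launches an *experiment* with probability $\kappa=\eta/L$. Otherwise it follows $\pi$.

An experiment begins with a frame whose length is uniform on $\{0,\dots,L-1\}$. During the frame the learner chooses uniformly random actions. It keeps a list of its choices at the first $r$ distinct states, and repeats them if those states recur. At the state $x$ where the frame ends, it takes a fresh uniform action $a$. It then follows $\pi$ until it arrives in $Z$ or $L$ steps have passed since the frame ended.

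The experiment reports the label $(x,a)$ and the observed value of the expression defining $W(x,a)$, truncated after $L$ steps. Rounding is done with total error at most $\eta/4$. Given its label, the report has mean within $\eta/2$ of $W(x,a)$.

A frame imitates $\pi^*$ on $r$ distinct states with probability $A^{-r}$. So if $x$ is near $z$, an experiment launched from $z$ has each label $(x,a)$ with probability at least
$$\rho=\frac{\eta}{SHL\,A^{r+1}}.$$

*Step 4. Audits* – Increasing $C$ if necessary, set
$$u=\Big(1+\frac{SH}\eta\Big)^2,\quad b=\Big\lceil\frac{Su}{\kappa\eta}\Big\rceil,\quad m=\Big\lceil\frac{CH^2\log n}{\eta^2}\Big\rceil,\quad K=\Big\lceil\frac{2m}\rho\Big\rceil,\quad J=\Big\lceil\frac{S^2AK}{\kappa\eta}\Big\rceil.$$
A *period* consists of $b$ blocks of $J$ steps. Its length $T_0=bJ=(nA^r)^{O(1)}$ is as claimed. The learner starts afresh in each period. The tables are fixed during a block, and an experiment still running at the end of a block is abandoned.

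At the start of a block the learner draws a uniform state $z$ to *audit*. The audit has no effect on the actions in that block. For each pair $(x,a)$ in turn, it watches the next $K$ experiments launched from $z$. It averages the first $m$ reports labelled $(x,a)$, and the first $m$ labelled $(x,\pi(x))$, if there are that many. If the first average is at least $3\eta$ below the second, it notes the pair, keeping only the first pair so noted. It also keeps one average $\hat W(z)$ for the label $(z,\pi(z))$, if one is formed.

The audit is *complete* once it has seen $SAK$ experiments. At the end of a block with a complete audit, the learner makes at most one update:

- If a pair $(x,a)$ was noted, it sets $\pi(x)=a$.
- Otherwise, if $z\in Z$ and $\hat W(z)\ge U(z)+10\eta H$, it raises $U(z)$ by $\eta$, but not above $H$.

The policy takes $\lceil S\log_2A\rceil$ bits. The landmarks and their values take $O(|Z|\log n)\le\delta S\log_2A+O(\log n)$ bits. The list, averages and counters take $O(r\log n)$ bits. This is the stated memory.

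Call a complete audit *accurate* if every average it forms is within $\eta$ of the corresponding value of $W$, and both averages are formed whenever $x$ is near $z$. With the tables fixed, successive experiments from $z$ are independent and identically distributed. We may extend their sequence beyond the block, and a complete audit uses its first $SAK$ members. Since $b=n^{O(1)}$, the Hoeffding and Chernoff bounds show that an audit is complete but inaccurate with probability at most $\eta/b$.

Call a block *sound* if $Z$ is a net and all earlier complete audits in the period were accurate. This is determined at the start of the block and fails with probability at most $2\eta$.

An accurate audit that notes no pair verifies the condition on near states used for (6). If it then raises $U(z)$, we had $V^*(z)\ge W(z)-8\eta H\ge U(z)+\eta$. By induction, $U\le V^*$ in every sound block.

A pair noted by an accurate audit has $W(x,a)\le W(x)-\eta$. By policy improvement in the process stopped at $\sigma$, the switch lowers $W(x)$ by at least $\eta$ and raises $W$ at no state. There are thus at most $SH/\eta$ switches between raises, and at most $SH/\eta$ raises. Accurate audits in sound blocks make at most $u-1$ updates in a period.

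*Step 5. The Regret* – Call a state $z$ *bad* if $W(z)>V^*(z)+8\eta H$, or if $z\in Z$ and $W(z)>U(z)+11\eta H$. By (6), an accurate audit of a bad state in a sound block causes an update. Let $I$ indicate that a block has a complete audit of a bad state. The sum of $I$ over the sound blocks of a period is at most $u$.

Condition on the past at the start of a sound block. Let $\Lambda$ count the experiments launched from bad states. If $\Lambda>S^2AK$, some bad state has at least $SAK$ finished experiments. The trajectory is independent of the audited state, so $\Pr(\Lambda>S^2AK)\le S\,EI$. The expected number of steps at which the learner follows $\pi$ at a bad state, outside an experiment, is therefore at most
$$\frac{E\Lambda}\kappa\le\frac{S^2AK+JS\,EI}\kappa .$$
Over the sound blocks of a period this totals at most $2\eta T_0$ in expectation. Experiments take at most $2L\kappa T_0=2\eta T_0$ steps in expectation.

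Within a sound block, put $F=U$ on $Z$ and $F=W$ elsewhere, and let $e=V^*-F$. Then
$$d_t^*=\big[k_t+\gamma F(x_{t+1})-F(x_t)\big]-\frac{e(x_t)}H+\gamma\big[e(x_{t+1})-e(x_t)\big].$$
When $\pi$ is followed, $k_t+\gamma F(x_{t+1})$ has conditional mean $W(x_t)$. If also $x_t$ is not bad, the first two terms together have conditional mean at most $11\eta H+8\eta$. At any other step they total at most $2H$. The last term sums to at most $2H\le2\eta HJ$ over the block.

Unsound blocks contribute at most $2\eta HT_0$ in expectation. Hence $\sum E\Delta_t=O(\eta HT_0)$ over a period. By (1), the expected regret of a period is $O(\eta H^2T_0)$, which is at most $\varepsilon T_0/2$ for small $c$. Any $T\ge T_0$ steps are covered by at most $2T/T_0$ periods. This proves parts 1 and 2.

*Step 6. The Lower Bound* – Start in $X_0$, where every action costs 0 and leads to a uniform state of $X_1$. At $x\in X_1$, action $f(x)$ costs 0 and the others cost 1. Choose the $S-1$ values of $f$ independently and uniformly.

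At least $T/3$ of the times before $T$ are odd. By (1), there is an odd $t$ with $\Pr(a_t\ne f(x_t))\le3\varepsilon$. Let $Y$ consist of $m_{t-1}$ and the seeds at times $t-1$ and $t$. Then $a_t$ is a function of $(Y,x_t)$, and $x_t$ is independent of $(f,Y)$. In terms of mutual information, independence of the values of $f$ gives
$$\log_2N\ge I(f;Y)\ge\sum_{x\in X_1}I(f(x);Y).$$
By Fano's inequality and the concavity of $h$, the last sum is at least $(S-1)\big[(1-3\varepsilon)\log_2A-h(3\varepsilon)\big]$. ∎

## 6 The Least Memory for Universal On-line Learning

If speed is ignored, the memory can be determined exactly. There are $A^S$ policies, and learning which to use takes one more memory state than naming it.

**Theorem 3** – For all $S\ge1$, $A\ge2$ and $0<\gamma<1$, there is a randomized learner with a clock and $A^S+1$ memory states that is asymptotically optimal on average in every process. No learner with $A^S$ or fewer memory states has this property.

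**Proof** – Steps 1 and 2 give the learner, and Steps 3 and 4 give the lower bound. Put $F=A^S$.

*Step 1. A Tournament* – The memory states are the policies $\pi_1,\dots,\pi_F$ and a spare state $*$. Stage $i=1,2,\dots$ consists of a selection phase followed by a control phase. During selection, the actions depend only on the clock, the current state and fresh seeds.

A *probe* of a policy is a frame of $i\,S!$ uniformly random actions followed by $i\,S!$ steps of that policy. An *attempt* of $\pi'$ against $\pi$ consists of $i^2$ probes of each. It changes the memory as follows.

- At the start, memory state $\pi$ moves to $*$.
- At step $j=0,1,\dots$ after a frame, $*$ falls back to $\pi$ with probability $(1-\gamma)\gamma^jc/i$. Here $c$ is the observed cost in a probe of $\pi'$, and one minus the observed cost in a probe of $\pi$.
- At the end, $*$ moves to $\pi'$.

Other memory states are unchanged. The moves at the start and end are combined with the updates of adjacent steps. A *match* consists of $\lceil e^i\rceil$ attempts.

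Selection begins by setting the memory to $\pi_1$. For $q=2,\dots,F$ in turn, it holds a match of $\pi_q$ against each of $\pi_1,\dots,\pi_{q-1}$. Only the match against the policy in memory can have an effect. The control phase then follows the policy in memory. Its length is $i$ times the total length of the first $i+1$ selection phases. The fraction of time spent in selection thus tends to 0.

*Step 2. The Winner Is Optimal* – Consider the chain that takes uniformly random actions, the auxiliary process of [5]. There are infinitely many frames of length at least $S$, so with probability 1 the trajectory enters a closed communicating class of this chain. No action leaves that class, and every action advances its cyclic subclasses by one. Its period divides $S!$. The trajectory is therefore in one fixed cyclic subclass $X'$ at all later multiples of $S!$.

As $i\to\infty$, the state at the end of a frame converges in law, uniformly in the past, to a distribution $\mu$ that is positive on $X'$. Let $V^\pi$ be the expected cost-to-go of $\pi$, and put
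$$\phi(\pi)=(1-\gamma)\sum_x\mu(x)V^\pi(x).$$
The fall-back probabilities within one probe sum to at most $1/i$. Given the past, $*$ therefore falls back during a probe of $\pi'$ with probability $(\phi(\pi')+o(1))/i$. For a probe of $\pi$ the probability is $(1-\phi(\pi)+o(1))/i$. So an attempt moves $\pi$ to $\pi'$ with conditional probability
$$\exp\big(-i\,[1+\phi(\pi')-\phi(\pi)+o(1)]\big).$$

If $\phi(\pi')>\phi(\pi)$, a match replaces $\pi$ with probability exponentially small in $i$. If $\phi(\pi')<\phi(\pi)$, it fails to do so with still smaller probability. By the Borel–Cantelli lemma, all but finitely many selection phases end with a minimizer of $\phi$.

A minimizer has $V^\pi=V^*$ on $X'$. The control phase starts in $X'$, so all of its gaps are 0 with probability 1. The Lemma now gives asymptotic optimality on average.

*Step 3. A Smaller Memory Cannot Become Certain* – For each map $f$ from states to actions, define a process as follows. The states are independent and uniform. The cost is 0 or 1, with mean $1/3$ if $a=f(x)$ and $2/3$ otherwise. A wrong action has gap $1/3$.

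Take a learner with $N\le F$ memory states. Let $\mu_t^f$ be the law of $y_t=(m_t,x_t)$ in process $f$, and let $K_t^f$ be the transition kernel from $y_t$ to $y_{t+1}$. Only the law of the cost depends on $f$, so
$$K_t^f\ge\tfrac12K_t^{f'}\quad\text{for all }f,f'.\tag{7}$$
Let $\mathcal E_t$ be the minimum, over rules $g$ for guessing $f$ from $y_t$, of $\sum_f\Pr^f(g(y_t)\ne f)$. Randomized rules do no better. We claim that
$$\mathcal E_t\ge\frac1{6S}\quad\text{for all }t.\tag{8}$$
Initially $\mathcal E_0=F-1\ge1$. Let $g$ and $g'$ be optimal rules at times $t$ and $t+1$.

One possible rule at time $t$ simulates a step of a fixed kernel $K_t^{f'}$ and then applies $g'$. By (7) its total error is at most $2\mathcal E_{t+1}$. Hence $\mathcal E_{t+1}\ge\mathcal E_t/2$. To prove (8), it remains to show that $\mathcal E_{t+1}\ge\mathcal E_t$ whenever $\mathcal E_t\le1/(3S)$.

In that case, fix $x$ and $f$. Since $\Pr^f(x_t=x)=1/S>\mathcal E_t$, some memory state $m$ has $g(m,x)=f$. As $N\le F$, the map $m\mapsto g(m,x)$ is a bijection. Consequently, for every $y$,
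$$\mu_t^{g(y)}(y)\ge\frac1S-\mathcal E_t\ge2\mathcal E_t\ge2\sum_{f\ne g(y)}\mu_t^f(y).$$

Let $q(y)$ be the probability, in process $g(y)$ and given $y_t=y$, that the next guess differs from $g(y)$. By (7), in any process $f\ne g(y)$ the next guess is correct with conditional probability at most $2q(y)$. Therefore
$$\mathcal E_{t+1}\ge\sum_y\Big[q(y)\,\mu_t^{g(y)}(y)+(1-2q(y))\sum_{f\ne g(y)}\mu_t^f(y)\Big]\ge\mathcal E_t.$$
This proves (8).

*Step 4. Uncertainty Causes Mistakes* – Starting from $y_t$, simulate the learner with next states $1,\dots,S$ and with fair coins as costs. Its actions at those $S$ states form a guess of $f$, whose total error is at least $1/(6S)$ by (8).

In each real process, any simulated continuation occurs with at least $(2/(3S))^S$ times its probability in the simulation. Hence, for every $t$,
$$\sum_f\sum_{s=t+1}^{t+S}E^f\Delta_s\ge\frac1{18S}\Big(\frac2{3S}\Big)^S.$$
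By (1), there is an $f$ for which $E^fR_T/T$ does not tend to 0. Asymptotic optimality on average would give $R_T/T\to0$ with probability 1, and so in mean, since $|R_T/T|\le H$. The learner therefore fails in process $f$. ∎

## 7 Discussion

We have shown that on-line control of a finite discounted process does not require a Q-table. Regret of order $\sqrt{SAT}$, up to factors of $H$ and logarithms, needs only four numbers per state. Asymptotic optimality, with randomization and a clock, needs only a policy and one spare memory state. These learners do not estimate all of $Q^*$. The first one records only that every discarded action has failed to meet a common standard, and one number expresses that standard.

Two gaps remain. The bound in Theorem 1 exceeds the minimax regret by $\sqrt H$, apart from logarithms. The loss arises because each action may be tested afresh about $H$ times, and we do not know whether a learner with so little memory can avoid it. In Theorem 2 the time is polynomial only for layered processes. Whether $(1+\delta)S\log_2A$ bits and a polylogarithmic workspace permit polynomial time in every process is open.

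The learner of Theorem 3 is extremely slow, and its schedule depends on the free clock. It would be of interest to know how the best attainable speed improves as further memory states are added.
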